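# A Semidefinite Perceptron Cycling Theorem with Application to Online Multi-modal Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online metric learning commonly corrects one violated triplet and then projects onto the positive semidefinite (PSD) cone. Without the projection, the perceptron cycling theorem keeps the iterates bounded on any finite training set, even an inconsistent one. We determine what replaces this theorem when the projection is present. For a fixed finite pool of triplets in $\mathbb R^n$, presented in any order, perceptron and passive-aggressive updates with bounded step sizes produce metrics of norm $O(T^{\alpha})$ after $T$ rounds, where $\alpha=(2^{n-1}-1)/(2^n-1)$. The constant depends on the pool. For every $n\ge2$, the exponent is attained by the OMDML algorithm of Wu et al., with any positive margin parameter, on a suitable periodic stream. We also find the exact worst-case exponent when several modalities are trained jointly. Growth of order $T^{1/3}$ already occurs under random sampling, for an open set of configurations of four images in the plane. In contrast, the iterates are bounded for almost every pool whose triplets share no images.

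**Index Terms**—distance metric learning, online learning, perceptron cycling theorem, semidefinite cone

## 1 Introduction

A retrieval system with several types of features can learn one Mahalanobis metric per type and rank images by a weighted sum of the distances. The OMDML algorithm of Wu, Hoi, Zhao, Miao and Liu [1] does this online. Each modality takes a passive-aggressive (PA) step on its own triplet loss and then projects its matrix onto the PSD cone.

Several modalities are used because no single one explains the data. Each learner should therefore expect constraints that it can never satisfy. The distances are added without normalization, so the size of each matrix matters. This raises a basic question: *if training continues on a fixed finite set of triplets, do the learned metrics stay bounded, and if not, how fast can they grow?*

The usual perceptron calculation gives $O(\sqrt T)$ after $T$ rounds. For unconstrained weight vectors this is far from the truth, since the cycling theorem [5], [6] gives $O(1)$ in every order of presentation. A PSD projection never increases the Frobenius norm, so one might expect boundedness to persist. We show that the worst case lies strictly between the two rates. Define

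$$\alpha(d)=\frac{2^d-1}{2^{d+1}-1},$$

which takes the values $0,\frac13,\frac37,\frac7{15},\dots$ for $d=0,1,2,3,\dots$ Our contributions are as follows.

- We prove the bound $O(T^{\alpha(d)})$ for every finite pool and every order, under a general update rule with bounded step sizes. Here $d=n_i-1$ for a separately trained modality of dimension $n_i$, and $d=\sum_i(n_i-1)$ for joint training (Theorem 1).
- We show that the PA rule with a positive margin parameter attains this exponent on a periodic stream, for every choice of dimensions with $d\ge1$ (Theorem 2).
- For the same rule, we exhibit an open set of image configurations on which random sampling produces growth of order at least $T^{1/3}$ (Theorem 3).
- We prove boundedness under a regularity condition, which holds for almost every pool without shared images (Theorem 4).

Section 2 discusses earlier results and Section 3 sets up the problem. Section 4 proves the upper bound. Section 5 treats the three kinds of pools above, and Section 6 concludes.

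## 2 Related Work

Three lines of research bear on the question.

### 2.1 Online Metric Learning

POLA [2] alternates a projection onto a constraint with a projection onto the PSD cone. OASIS [3] applies PA updates [4] to triplets, and OMDML [1] combines these ideas with Hedge weights over the modalities. The analyses of such methods concern losses and mistakes on general streams. They do not exploit the repetition of a finite training set.

### 2.2 Cycling Theorems

The cycling theorem appears in Minsky and Papert [5] and in Block and Levin [6], and it underlies the fast moment matching of herding [12]. Boundedness also holds for the relaxation method [7], and for relaxed projections in arbitrary order onto affine subspaces [8] or polyhedra [9]. Recent work treats perturbations [10] and quantitative bounds for greedy dynamics [11]. These results concern polyhedral systems. Our induction on dimension follows this tradition.

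It is known that curvature can destroy boundedness. Alternating projections between two convex sets diverge when the distance between the sets is not attained [13]; see also [9, Example 4.1]. Our contribution is the exact rate for the PSD cone under arbitrary orders. We know of no earlier exponent below $1/2$ in that setting.

### 2.3 Degenerate Semidefinite Systems

Facial reduction [14] passes repeatedly to the kernel of a PSD matrix. Sturm [15] showed that each pass costs a square root in error bounds. Drusvyatskiy, Li and Wolkowicz [16] deduced convergence rates for alternating projections on feasible problems.

We borrow Sturm's square-root estimate. The difficulty here is that the relevant face can change throughout a run, so the estimates for different faces must be joined into one potential function. Our worst-case pool adapts the repeated-squaring examples of Khachiyan and Sturm (see [15], [17]). Our use of transversality follows [18].

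## 3 Projected Metric Learning on a Finite Pool

### 3.1 Notation

- $\mathbb S$: the block-diagonal symmetric matrices with block sizes $n_1,\dots,n_m$, with the Frobenius inner product and norm. We set $n=\sum_i n_i$.
- $\mathbb S_+$ and $\Pi$: the PSD cone in $\mathbb S$, and the nearest-point projection onto it.
- $X|_F$: the quadratic form of $X$ restricted to a subspace $F\subseteq\mathbb R^n$.
- $\mathcal V$: a *pool*, that is, a finite set of nonzero matrices in $\mathbb S$.

A triplet $(p,p^+,p^-)$ has difference vectors $a=p-p^+$ and $b=p-p^-$. Its matrix $V$ has blocks $a^{(i)}a^{(i)\top}-b^{(i)}b^{(i)\top}$. Its *score* under $M$ is $\langle V,M\rangle$, and a positive score is a mistake. Triplets with $V=0$ cause no update and are ignored.

### 3.2 Problem Formulation

Fix $c\ge0$. A step from $X$ to $X'=X-\tau V$, with $V\in\mathcal V$ and $\tau\ge0$, is *admissible* if $\tau=0$ or $\langle V,X'\rangle\ge-c$. A *run* is a sequence

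$$M_{t+1}=\Pi(M_t-\tau_tV_t),\qquad M_1\in\mathbb S_+,$$

in which each step from $M_t$ to $M_t-\tau_tV_t$ is admissible. The choices of $V_t$ and $\tau_t$ are otherwise arbitrary. Perceptron updates and hinge-loss subgradient updates with bounded step sizes are admissible for a suitable $c$.

Write $S_T=\sum_{t\le T}\tau_t$ and $N_t=M_{t+1}-(M_t-\tau_tV_t)$. The spectral description of $\Pi$, together with $M_t\succeq0$, gives

$$N_t\succeq0,\qquad M_{t+1}N_t=0,\qquad \|N_t\|\le\tau_t\|V_t\|.\tag{1}$$

Expanding the square yields the baseline $\|M_{T+1}\|^2\le\|M_1\|^2+2cS_T$. We seek the smallest power of $S_T$ that bounds $\|M_{T+1}\|$ on every pool.

### 3.3 The PA Algorithm

> **Algorithm 1** Projected PA update
>
> **Input:** step cap $C>0$, margin parameter $\gamma>0$. Set $M_1=I$.
>
> **For** $t=1,2,\dots$:
> 1. Receive $V_t$ and compute $f_t=\langle V_t,M_t\rangle$.
> 2. If $f_t+\gamma>0$, set $\tau_t=\min\{C,\max(0,1+f_t)/\|V_t\|^2\}$. Otherwise set $\tau_t=0$.
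> 3. Set $M_{t+1}=\Pi(M_t-\tau_tV_t)$.

This produces a run with $c=1$ and $S_T\le CT$.

*Remark on OMDML.* With one block, Algorithm 1 is OMDML applied to one modality, or to several identical modalities. In general, OMDML decides whether to update from the combined score. Each modality still makes a one-block run with $c=1$, so our upper bounds apply to it whatever the Hedge weights are. With several blocks, Algorithm 1 trains the modalities jointly on their summed distance.

## 4 Theoretical Analysis

**Theorem 1.** *Let $d=n-m$. For every pool $\mathcal V$ and every $c\ge0$, there is a constant $B$ such that every run satisfies*

$$\|M_{T+1}\|\le\|M_1\|+B(1+S_T)^{\alpha(d)}\qquad\text{for all }T.$$

On general bounded streams, the standard perceptron bound is $L+O(\sqrt{1+L})$ mistakes against a comparator of hinge loss $L$ [19]. On a fixed pool, Theorem 1 lowers the exponent.

**Corollary 1.** *Run Algorithm 1 on a pool with $C\|V\|^2\le1$ for all $V\in\mathcal V$. Fix $U\in\mathbb S_+$ and let $L_T=\sum_{t\le T}\max(0,1+\langle V_t,U\rangle)$. The number of mistakes in $T$ rounds is at most $L_T+O((1+L_T)^{\alpha(d)})$, with a constant depending on $\mathcal V$, $C$ and $U$.*

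We will construct a potential $\|X\|^2-\Psi(X)$ that admissible steps never increase and that projections increase very little.

### 4.1 A Finite Set of Directions

The first lemma assigns to each point a direction orthogonal to all constraints that nearly vanish there.

**Lemma 1.** *Let $K\ne\{0\}$ be a closed cone in a Euclidean space, and let $\mathcal V$ be a finite set of nonzero vectors. There are $\kappa>0$ and a finite nonempty set $\mathcal U\subset K$, with $0<\|U\|<2$ for all $U\in\mathcal U$, having the following property. If $X\in K$ and $U\in\mathcal U$ satisfy*

$$\langle U,X\rangle\ge\max_{U'\in\mathcal U}\langle U',X\rangle-\kappa\|X\|,\tag{2}$$

*then each $V\in\mathcal V$ satisfies $\langle V,U\rangle=0$ or $|\langle V,X\rangle|\ge\kappa\|X\|$.*

*Proof.* We may assume that $X$ and all $V\in\mathcal V$ are unit vectors. For $J\subseteq\mathcal V$, let $K_J$ be the set of unit vectors of $K$ orthogonal to $J$. By compactness, for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for every $J$, each unit $X\in K$ with $|\langle V,X\rangle|\le\delta(\varepsilon)$ for all $V\in J$ lies within $\varepsilon$ of a point of $K_J$.

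Put $\varepsilon_{|\mathcal V|}=1/2$ and define, going downward,

$$\varepsilon_j=\min\{\varepsilon_{j+1}/3,\ \delta(\varepsilon_{j+1}/2)/2\},\qquad\kappa=\varepsilon_0^2.$$

Choose a finite $\varepsilon_0$-net in each $K_J$. Let $\mathcal U$ consist of the vectors $(1+\varepsilon_{|J|}^2)Y$, where $J\subseteq\mathcal V$ and $Y$ is in the net of $K_J$. If such a $Y$ lies within $\varepsilon=\varepsilon_{|J|}$ of $X$, then

$$\max_{U'\in\mathcal U}\langle U',X\rangle\ge(1+\varepsilon^2)(1-\varepsilon^2/2)\ge1+\varepsilon^2/4.\tag{3}$$

Taking $J=\emptyset$ shows that the maximum is always at least $1$.

Suppose that $U=(1+\varepsilon_j^2)Y$ satisfies (2), where $Y\in K_J$ and $|J|=j$. Then $\langle Y,X\rangle\ge(1-\varepsilon_j^2)/(1+\varepsilon_j^2)\ge1-2\varepsilon_j^2$, so $\|X-Y\|\le2\varepsilon_j$.

Assume that some $V\notin J$ has $|\langle V,X\rangle|<\kappa$. Every member of $J\cup\{V\}$ then has inner product with $X$ at most $2\varepsilon_j$ in absolute value. Hence a net point of $K_{J\cup\{V\}}$ lies within $\varepsilon_{j+1}/2+\varepsilon_0\le\varepsilon_{j+1}$ of $X$. By (3), the maximum is at least

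$$1+\varepsilon_{j+1}^2/4>1+2\varepsilon_j^2\ge\langle U,X\rangle+\kappa,$$

contradicting (2). ∎

### 4.2 The Potential

For a subspace $F=F_1\oplus\dots\oplus F_m$ with $F_i\subseteq\mathbb R^{n_i}$, define its *depth* as $\sum_i\max(0,\dim F_i-1)$.

**Lemma 2.** *Let $H\subseteq\mathbb S$ be a subspace, $\mathcal V\subset H$ a pool, and $c\ge0$. Let $F$ have depth at most $d$, and put $K=\{X\in H:X|_F\succeq0\}$. There are constants $A,z_0\ge1$ such that, whenever*

$$0<\eta\le1,\qquad z\ge z_0\,\eta^{1-2^d},$$

*some function $\Psi:H\to\mathbb R$ has the following properties.*

*(a) $\Psi(0)=0$, and $\Psi$ is $Az$-Lipschitz.*

*(b) The function $\Phi=\|\cdot\|^2-\Psi$ does not increase on admissible steps that start in $K$.*

*(c) For all $X\in K$ and $Y\in H$, there is $G\in H$ with $\|G\|\le Az$, $G|_F\succeq-\eta I$, and*

$$\Psi(X)-\Psi(X-Y)\ge\langle G,Y\rangle-\|Y\|^2.$$

*Proof.* We use induction on $\dim H$, and always take $z_0\ge c/\|V\|$ for all $V\in\mathcal V$.

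If $K=\{0\}$, which includes the case $H=\{0\}$, take $\Psi(X)=\min(\|X\|^2,z^2)$. Then (a) holds with $A=2$. An admissible step from $0$ has length at most $c/\|V\|\le z$, which gives (b). Property (c) holds with $G=0$.

*Construction.* Otherwise take $\mathcal U$ and $\kappa$ from Lemma 1. For $U\in\mathcal U$, set

$$H_U=H\cap U^\perp,\qquad\mathcal V_U=\mathcal V\cap U^\perp,\qquad F_U=\ker(U|_F).$$

Let $\pi_U$ be the orthogonal projection of $H$ onto $H_U$. Since $U|_{F_U}=0$, we have $(\pi_UX)|_{F_U}=X|_{F_U}\succeq0$ for all $X\in K$.

Call $U$ *mixed* if some $U|_{F_i}$ is neither zero nor positive definite. Define

$$(d_U,z_U)=\begin{cases}(d-1,\ \xi\sqrt{\eta z})&\text{if }U\text{ is mixed},\\(d,\ \xi z)&\text{otherwise},\end{cases}$$

where $\xi>0$ is chosen below. In both cases $z_U\le\xi z$, and $F_U$ has depth at most $d_U$. This is the only use of the hypothesis on the depth of $F$.

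The induction hypothesis for $(H_U,\mathcal V_U,F_U,d_U)$ supplies constants $A_U$ and $z_{0,U}$. Put $A'=\max_UA_U$. Let $\lambda>0$ be a lower bound for all positive eigenvalues of the forms $U|_F$. Choose $\xi$ and $\rho>4$ so that

$$A'\xi\le\min\{1,\kappa/2,\lambda/2,\sqrt\lambda/2\},\qquad\kappa(\rho-4)>c+3\|V\|\quad(V\in\mathcal V).\tag{4}$$

Since $\sqrt{\eta z}\ge\sqrt{z_0}\,\eta^{1-2^{d-1}}$, a large enough $z_0$ ensures that $z_U\ge z_{0,U}(\eta/2)^{1-2^{d_U}}$ for every $U$. None of these constants depends on $z$ or $\eta$.

Let $\Psi_U$ and $\Phi_U$ be the functions given by induction with parameters $(\eta/2,z_U)$. Define

$$\psi(X)=\max_{U\in\mathcal U}\big[z\langle U,X\rangle+\Psi_U(\pi_UX)\big],\qquad\Psi(X)=\min\{\|X\|^2,\ \psi(X)+\rho^2z^2\}.$$

*Property (a).* By (4), $\psi$ is $3z$-Lipschitz, and $\psi(0)=0$. The first term can attain the minimum only when $\|X\|\le(\rho+3)z$. Thus (a) holds with $A=2(\rho+3)$.

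*Property (b).* Write $\phi=\|\cdot\|^2-\psi$, so that $\Phi=\max(0,\phi-\rho^2z^2)$. Let $X'=X-\tau V$ be an admissible step with $X\in K$ and $\tau>0$. We may assume that $\Phi(X')>0$, and it suffices to prove $\phi(X')\le\phi(X)$.

From $\Phi(X')>0$ we get $\|X'\|>(\rho-3)z$. Admissibility gives

$$\|X\|^2\ge\|X'\|^2-2c\tau+\tau^2\|V\|^2\ge\|X'\|^2-z^2,$$

so $\|X\|\ge(\rho-4)z$. Let $U$ attain the maximum in $\psi(X)$. Every term $\Psi_{U'}(\pi_{U'}X)$ has absolute value at most $\kappa z\|X\|/2$, so $U$ satisfies (2).

Suppose first that $V\perp U$. The step then preserves the component along $U$, and its image under $\pi_U$ is an admissible step in $H_U$. Using the same $U$ to bound $\psi(X')$ from below, we obtain

$$\phi(X')-\phi(X)\le\Phi_U(\pi_UX')-\Phi_U(\pi_UX)\le0.$$

Otherwise, Lemma 1 and (4) give $|\langle V,X\rangle|>c+3z\|V\|$. Since $\langle V,X\rangle\ge\langle V,X'\rangle\ge-c$, this inner product is positive. Therefore

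$$\|X\|^2-\|X'\|^2=\tau\langle V,X+X'\rangle\ge3z\tau\|V\|\ge\psi(X)-\psi(X'),$$

as required.

*Property (c).* If $\Psi(X)=\|X\|^2$, take $G=2X$. Then $\|G\|\le Az$ and $G|_F\succeq0$, and the inequality follows from $\Psi(X-Y)\le\|X-Y\|^2$.

Otherwise, let $U$ attain the maximum in $\psi(X-Y)$. By induction,

$$\begin{aligned}\Psi(X)-\Psi(X-Y)&\ge\psi(X)-\psi(X-Y)\\&\ge z\langle U,Y\rangle+\Psi_U(\pi_UX)-\Psi_U(\pi_UX-\pi_UY)\\&\ge\langle zU+G',Y\rangle-\|Y\|^2,\end{aligned}$$

where $G'\in H_U$, $\|G'\|\le\beta:=A'z_U$, and $G'|_{F_U}\succeq-(\eta/2)I$. Take $G=zU+G'$, whose norm is at most $3z$. Note that $\beta\le\lambda z/2$.

It remains to bound $v^\top Gv$ for unit $v\in F_i$, in each block $i$. If $U|_{F_i}=0$, the value is at least $-\eta/2$. If $U|_{F_i}$ is positive definite, it is at least $\lambda z-\beta\ge0$. In the remaining case $U$ is mixed. Let $s$ be the length of the component of $v$ orthogonal to $F_U$. Then

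$$v^\top Gv\ge(\lambda z-\beta)s^2-2\beta s-\frac\eta2\ge-\frac{2\beta^2}{\lambda z}-\frac\eta2=-\frac{2(A'\xi)^2}{\lambda}\eta-\frac\eta2\ge-\eta.\qquad∎$$

For $F=\{0\}$, parts (a) and (b) recover the classical cycling theorem. Part (c) is what handles the projection.

### 4.3 Proofs of the Bounds

*Proof of Theorem 1.* Put $D=2^d$. Apply Lemma 2 with $H=\mathbb S$, $F=\mathbb R^n$ and $z=z_0\eta^{1-D}$. Let $M'=M_t-\tau_tV_t=M_{t+1}-N_t$. By (b), $\Phi(M')\le\Phi(M_t)$. By (1), $\|M'\|^2=\|M_{t+1}\|^2+\|N_t\|^2$. Part (c), with $X=M_{t+1}$ and $Y=N_t$, therefore gives

$$\Phi(M_{t+1})-\Phi(M')\le-\langle G,N_t\rangle\le\eta\operatorname{tr}N_t\le B_0\eta\tau_t,$$

where $B_0=\sqrt n\max_V\|V\|$. Summing over $t$ and using (a),

$$\|M_{T+1}\|^2-Az\|M_{T+1}\|\le\|M_1\|^2+Az\|M_1\|+B_0\eta S_T.$$

Completing both squares yields

$$\|M_{T+1}\|\le\|M_1\|+Az_0\eta^{1-D}+\sqrt{B_0\eta S_T}.$$

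Now choose $\eta=(1+S_T)^{-1/(2D-1)}$. ∎

*Proof of Corollary 1.* Since $\langle M_1,U\rangle\ge0$ and $\langle N_t,U\rangle\ge0$,

$$S_T\le CL_T-\sum_{t\le T}\tau_t\langle V_t,U\rangle\le CL_T+\langle M_{T+1},U\rangle\le CL_T+O\big((1+S_T)^{\alpha(d)}\big).$$

This first gives $S_T=O(1+L_T)$, and then $S_T\le CL_T+O((1+L_T)^{\alpha(d)})$. Every mistake has $\tau_t=C$. ∎

## 5 Growth on Particular Pools

### 5.1 Worst-Case Pools

**Theorem 2.** *For all block sizes with $d=n-m\ge1$ and all $C,\gamma>0$, there is a periodic stream of triplets on which Algorithm 1 satisfies $\|M_T\|=\Theta(T^{\alpha(d)})$.*

For example, $m$ two-dimensional modalities have worst-case exponent $1/3$ under OMDML. Under joint training the exponent is $\alpha(m)$, which tends to $1/2$.

*Proof.* By Theorem 1, only the lower bound is needed. Let $\mu>0$ be sufficiently small in terms of $C$, $\gamma$ and the block sizes. Until Step 5, implied constants depend only on the block sizes.

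*Step 1: the stream.* Choose one coordinate in each block and call it a *hub*. Number the other coordinates $1,\dots,d$, block by block. Let $h(j)$ be the hub in the block of $j$, and write $s_j(M)=M_{h(j),j}$. A *hub entry* is a diagonal entry $M_{hh}$ at a hub.

Let $\mathcal A'$ be the affine space defined by the following equations:

- $s_1=\mu$;
- $M_{ij}=\mu$ for distinct non-hub coordinates $i,j$ in a common block;
- $s_{j+1}-\mu M_{jj}=\mu$ when $j$ and $j+1$ lie in different blocks;
- $(e_{h(j)}+e_j)^\top M(e_{j+1}-\mu e_j)=\mu$ when they lie in the same block.

Given the second family, the last two families say that

$$s_{j+1}=\mu(M_{jj}+r_j),\tag{5}$$

with $r_j=1$ or $r_j=s_j$, respectively. Thus the diagonal of a point of $\mathcal A'$ is free and determines the other entries. Let $\mathcal A\subset\mathcal A'$ consist of the points whose hub entries all equal $-\mu$.

Each listed equation has the form $\langle Z,M\rangle=\mu$, where $\|Z\|=\Theta(1)$ and the hub entries of $Z$ vanish. Every block of $Z$ has the form

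$$\tfrac12(xy^\top+yx^\top)=\tfrac14(x+y)(x+y)^\top-\tfrac14(x-y)(x-y)^\top.$$

Hence $\pm Z/\mu$ are triplet matrices, as are all multiples of $e_he_h^\top$. One period of the stream has three phases.

1. *Lift:* present $-\mu^{-1/2}e_he_h^\top$ for each hub $h$.
2. *Sweep:* go through the equations forward and then backward, presenting $Z/\mu$ and then $-Z/\mu$ for each. Do this $R$ times, where $R$ is chosen after $\mu$.
3. *Push:* present $e_he_h^\top/\mu$ for each hub $h$.

*Step 2: an auxiliary iteration.* Let $\mathcal T$ be the affine map that projects orthogonally onto the hyperplanes $\langle Z,M\rangle=\mu$ in the order of the sweep, and then sets the hub entries to $-\mu$. Define

$$Y_1=\mathcal T(I),\qquad Y_{k+1}=\mathcal T(\Pi Y_k).$$

Step 4 will show that the algorithm holds $\Pi Y_k$ after $k$ periods.

The map $\mathcal T$ fixes $\mathcal A$ pointwise and ignores the hub entries of its argument. Its linear part is symmetric and PSD, because the sweep is palindromic and commutes with resetting the hub entries. Its eigenvalues $q_l$ on the normal space of $\mathcal A$ tend to $0$ as $R\to\infty$. Take $R$ so large that all $q_l\le1/2$.

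Let $y_l(Y)$ be the coordinates, in an orthonormal eigenbasis, of the displacement of $Y$ from $\mathcal A$. Put

$$Q(Y)=\tfrac12\sum_l(q_l^{-1}-1)\,y_l(Y)^2.$$

A term with $q_l=0$ is read as $0$ if $y_l(Y)=0$, and as $+\infty$ otherwise. Then $\mathcal T(X)$ minimizes $Q(Y)+\frac12\|Y-X\|^2$ over $Y$. Also, $Q=0$ on $\mathcal A$ and $Q\ge\frac12\operatorname{dist}(\cdot,\mathcal A)^2$.

The convex function $\frac12\operatorname{dist}(Y,\mathbb S_+)^2$ has the $1$-Lipschitz gradient $Y-\Pi Y$. So $(Y_k)$ is the proximal gradient iteration with unit step for

$$\mathcal E(Y)=Q(Y)+\tfrac12\operatorname{dist}(Y,\mathbb S_+)^2-\tfrac12m\mu^2.$$

For such an iteration, the standard inequality [20, Theorem 10.16] gives

$$\mathcal E(Y_{k+1})\le\mathcal E(U)+\tfrac12\|Y_k-U\|^2-\tfrac12\|Y_{k+1}-U\|^2\qquad\text{for every }U.$$

Taking $U=Y_k$ shows that $\mathcal E(Y_k)$ is nonincreasing. Summing then gives

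$$\mathcal E(Y_{k+1})\le\mathcal E(U)+\|Y_1-U\|^2/(2k).\tag{6}$$

For $\sigma\ge1$, let $U_\sigma\in\mathcal A$ have diagonal entries $(U_\sigma)_{jj}=\sigma^{2^j-1}$ for $1\le j\le d$. By (5), $s_j(U_\sigma)=O(\mu\sigma^{2^{j-1}-1})$, so $s_j(U_\sigma)^2/(U_\sigma)_{jj}=O(\mu^2/\sigma)$. The non-hub principal submatrix dominates half of its own diagonal. By Schur complements, replacing each hub entry with a suitable number of size $O(\mu^2/\sigma)$ makes the matrix PSD. With $D=2^d$, it follows that

$$\mathcal E(U_\sigma)=O(\mu^3/\sigma),\qquad\|U_\sigma\|=O(\sigma^{D-1}).\tag{7}$$

Apart from the hub entries, $I$ and $U_1$ differ by $O(\mu)$. Hence $\|Y_1-U_1\|=O(\mu)$, and the same Schur estimate gives $\mathcal E(Y_1)-Q(Y_1)=O(\mu^3)$. Moreover, $Q(Y_1)=\frac12\sum_l(q_l-q_l^2)y_l(I)^2$ tends to $0$ as $R\to\infty$. Fix $R$ so that $Q(Y_1)\le\mu^3$. Then $\mathcal E(Y_k)=O(\mu^3)$ for all $k$.

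*Step 3: a small value of $\mathcal E$ forces a large matrix.* Write $P=\Pi Y_k$ and $\epsilon=\mathcal E(Y_k)$. The hub entries of $P-Y_k$ are $\mu+P_{hh}$. Let $N^\circ$ be $P-Y_k$ with those entries set to zero. Then

$$\epsilon\ge\tfrac12\operatorname{dist}(Y_k,\mathcal A)^2+\mu\sum_hP_{hh}+\tfrac12\|N^\circ\|^2.$$

Consequently,

$$P_{hh}\le\epsilon/\mu=O(\mu^2),\qquad\operatorname{dist}(P,\mathcal A')\le2\sqrt\epsilon=O(\mu^{3/2}).\tag{8}$$

In particular $s_1(P)\ge\mu/2$. Since $P\succeq0$, this forces $\epsilon>0$. Put $\omega=\mu^3/(4\epsilon)$, which is bounded below by a positive constant. We claim that

$$s_j(P)\ge\tfrac\mu2\,\omega^{2^{j-1}-1},\qquad P_{jj}\ge\omega^{2^j-1}\qquad(1\le j\le d).\tag{9}$$

The first inequality holds for $j=1$. For each $j$ it implies the second, because $P_{jj}\ge s_j(P)^2/P_{h(j),h(j)}$. Given both, (5) and (8) yield

$$s_{j+1}(P)\ge\mu P_{jj}-O(\mu^{3/2})\ge\mu P_{jj}/2,$$

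since $P_{jj}$ is bounded below and $\mu$ is small. This proves (9) by induction.

*Step 4: the algorithm follows the auxiliary iteration.* Suppose that a period starts at $P=\Pi Y_k$. Each lift has score $-O(\mu^{3/2})>-\min(\gamma,1)$ and step size at most $\mu\le C$. It therefore raises its hub entry to $\sqrt\mu$.

Let $X$ be the matrix after the lifts. Within a block, let $P'$ be the non-hub part of $P$, and write a vector as $v=(v_h,v')$. Since $P\succeq0$,

$$v^\top Pv\ge\tfrac12v'^\top P'v'-P_{hh}v_h^2.$$

By (8) and (9), the diagonal of $P'$ is bounded below and its other entries are $O(\mu)$. It follows that

$$X\succeq\tfrac12\sqrt\mu\,I,\qquad\operatorname{dist}(X,\mathcal A')=O(\mu).\tag{10}$$

In the first period the lifts do nothing, and $X=I$ also satisfies (10).

Let $X^*$ be the point of $\mathcal A'$ nearest to $X$. Consider a pair $Z/\mu,-Z/\mu$ that starts within $\|X-X^*\|$ of $X^*$. Both scores are $O(1)$, so both steps have size $O(\mu^2)\le C$ and length $O(\mu)$. By (10), the matrices remain positive definite, and $\Pi$ does nothing.

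After the first presentation, $\langle Z,M\rangle<0$, whether or not an update occurred. The second presentation therefore causes an update, which ends at $\langle Z,M\rangle=\mu$. Both moves are parallel to $Z$, so the pair performs the orthogonal projection onto this hyperplane. That projection does not increase the distance to $X^*$, so the argument applies to every pair in turn.

Finally, each push has a positive score and step size at most $2\mu\le C$. It sets the hub entry to $-\mu$, after which $\Pi$ acts on that block alone. The whole period therefore applies $\Pi\circ\mathcal T$.

*Step 5: the rate.* Take $U=U_\sigma$ with $\sigma=k^{1/(2D-1)}$ in (6). By (7), $\mathcal E(Y_{k+1})=O(k^{-1/(2D-1)})$. By (9),

$$\|\Pi Y_{k+1}\|=\Omega\big(k^{(D-1)/(2D-1)}\big).$$

The period has fixed length and every round moves the matrix a bounded distance, so the estimate extends to all large $T$. ∎

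### 5.2 Pools with Shared Images

Unbounded growth does not require a carefully arranged stream. It arises when a negative image $v$ is surrounded by images $u,p_1,\dots,p_r$ of another class.

**Theorem 3.** *Consider one block of size $n\ge2$. Suppose that $v\in\operatorname{conv}\{u,p_1,\dots,p_r\}$, that each $p_l$ is strictly closer to $v$ than to $u$ in Euclidean distance, and that no $p_l$ lies on the line through $u$ and $v$. Sample the triplets $(p_l,u,v)$ independently and uniformly. Then, for all $C,\gamma>0$, Algorithm 1 almost surely satisfies $\|M_T\|=\Omega(T^{1/3})$.*

The hypotheses hold on a nonempty open set of configurations with $r=n$. Take $u=-e_1$ and $v=0$, let the $p_l-e_1$ be the vertices of a simplex centered at the origin of $e_1^\perp$, and perturb all points slightly. For $n=2$ this uses four images, and Theorem 1 shows that the growth is $\Theta(T^{1/3})$.

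*Proof.* Put $\delta=(v-u)/2$ and $y_l=p_l-(u+v)/2$. The matrix of the $l$-th triplet is $2(y_l\delta^\top+\delta y_l^\top)$. The convex hull condition makes $\delta$ a nonnegative combination of the $y_l$. Hence a nontrivial nonnegative combination of the triplet matrices is PSD.

At every PSD matrix, some triplet therefore has a nonnegative score. Its step size is at least $\tau_*=\min(C,1/\max_V\|V\|^2)$. Such a triplet is drawn with conditional probability at least $1/r$ in each round, so $S_T=\Omega(T)$ almost surely.

Take the first coordinate along $\delta$, and write

$$V_t=\begin{pmatrix}\zeta_t&k_t^\top\\k_t&0\end{pmatrix},\qquad M_t=\begin{pmatrix}x_t&w_t^\top\\w_t&R_t\end{pmatrix},\qquad N_t=\begin{pmatrix}\nu_t&g_t^\top\\g_t&\Gamma_t\end{pmatrix}.$$

The hypotheses bound $\zeta_t$ and $\|k_t\|$ below by positive constants, and (1) bounds $\nu_t$ above. Also, $R_{t+1}=R_t+\Gamma_t\succeq I$. Put

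$$\Delta_t=(\operatorname{tr}R_{t+1})^3-(\operatorname{tr}R_t)^3\ge(\operatorname{tr}R_{t+1})^2\operatorname{tr}\Gamma_t.$$

By (1), $\|g_t\|^2\le\nu_t\operatorname{tr}\Gamma_t$ and $\nu_tw_{t+1}=-R_{t+1}g_t$. Therefore

$$\nu_t\|w_{t+1}\|^2\le\Delta_t,\qquad\|g_t\|^2\le\nu_t\Delta_t.\tag{11}$$

We claim that $\Delta_t+\Delta_{t+1}\ge c_1\nu_t$ for some constant $c_1>0$. Assume that $\nu_t>0$, and fix a small $\varepsilon>0$. If $\|w_{t+1}\|\ge\varepsilon$, the claim follows from (11).

Otherwise, since $M_{t+1}$ is singular, $x_{t+1}=w_{t+1}^\top R_{t+1}^{-1}w_{t+1}<\varepsilon^2$. For small $\varepsilon$, every triplet then has score above $-\min(\gamma,1/2)$, so $\tau_{t+1}\ge\tau_*/2$. Thus

$$\nu_{t+1}\ge\tfrac12\tau_*\zeta_{t+1}-\varepsilon^2,\qquad\|w_{t+2}-g_{t+1}\|\ge\tfrac12\tau_*\|k_{t+1}\|-\varepsilon.$$

So $\nu_{t+1}$ and at least one of $\|w_{t+2}\|$ and $\|g_{t+1}\|$ are bounded below by a positive constant. By (11), so is $\Delta_{t+1}$. The claim follows because $\nu_t$ is bounded above.

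Finally, $\sum_{t\le T}\nu_t=x_{T+1}-1+\sum_{t\le T}\tau_t\zeta_t=\Omega(T)$ almost surely. Summing the claim gives $(\operatorname{tr}R_{T+2})^3=\Omega(T)$. ∎

### 5.3 Generic Pools

Call a pool *regular* if, for every nonzero $U\in\mathbb S_+$, some positive definite $U^\circ\in\mathbb S$ is orthogonal to all of $\mathcal V\cap U^\perp$.

**Theorem 4.** *For a regular pool and $c\ge0$, there is a constant $B$ such that $\|M_t\|\le\|M_1\|+B$ throughout every run. For each $k$, the pool formed by $k$ triplets is regular for Lebesgue-almost every choice of their $3k$ feature vectors.*

*Proof.* Consider the outermost step of Lemma 2, where $H=\mathbb S$ and $F=\mathbb R^n$. Replace each $U\in\mathcal U$ with $U+\varepsilon U^\circ$. For small $\varepsilon>0$, the conclusion of Lemma 1 persists with $\kappa/2$. Now no $U$ is mixed and every $F_U$ is zero. The construction therefore works with $d=0$, and the proof of Theorem 1 gives the bound.

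For the second statement, consider disjoint sets $J_0,J_1$ of triplet indices, and fix the difference vectors $a_j,b_j$ for $j\in J_0$. Let $\mathcal W$ be the linear space of block-diagonal matrices $W$ that annihilate these vectors. Consider the map

$$g\big(W,(a_j,b_j)_{j\in J_1}\big)=\big(\|Wa_j\|^2-\|Wb_j\|^2\big)_{j\in J_1},$$

on the open set where $W\in\mathcal W$ and $(Wa_j,Wb_j)\ne0$ for all $j\in J_1$. It is a submersion, because its $j$-th component has a nonzero gradient in $(a_j,b_j)$.

By the parametric transversality theorem [21, Chapter 2], $0$ is a regular value of $W\mapsto g$ for almost every choice of the vectors indexed by $J_1$. By Fubini's theorem, almost every pool has this property for all $J_0,J_1$ simultaneously. Almost every pool also has the property that any $n_i$ or fewer of the vectors $a_j^{(i)},b_j^{(i)}$ are linearly independent, in each block $i$.

Suppose that such a pool fails to be regular at some $U$, and let $J=\{j:\langle V_j,U\rangle=0\}$. Separating the subspace $\{V_j:j\in J\}^\perp$ from the open cone of positive definite matrices gives

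$$0\ne N=\sum_{j\in J}y_jV_j\succeq0.$$

Put $J_0=\{j\in J:Ua_j=Ub_j=0\}$ and $J_1=J\setminus J_0$. On $\mathcal W$, the function $\sum_{j\in J_1}y_jg_j=\langle N,W^\top W\rangle$ is nonnegative, and it vanishes at $W=U^{1/2}$. Its derivative there is zero. Since $0$ is a regular value, $y_j=0$ for all $j\in J_1$.

Choose a block $i$ in which $U$ is nonzero. The vectors $a_j^{(i)},b_j^{(i)}$ with $j\in J_0$ lie in a proper subspace. They therefore number fewer than $n_i$ and are linearly independent. Evaluating the $i$-th block of $N$ on dual vectors gives $\pm y_j\ge0$ for all $j\in J_0$. Thus $N=0$, a contradiction. ∎

## 6 Conclusions

We determined the worst-case growth of PSD-projected metric learning on a finite pool. In dimension $n$, the constant bound of the cycling theorem becomes $T^{(2^{n-1}-1)/(2^n-1)}$, and OMDML attains this rate. Almost every pool without shared images keeps the iterates bounded, while sharing one pair of images can already make them grow.

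Our constants depend on the pool and come from compactness, so we give no numerical estimate for them. For $d\ge2$, we have not shown that random sampling attains the exponent $\alpha(d)$. The low-rank algorithm of [1] uses a different update and is not covered by these results.

## References

[1] P. Wu, S. C. H. Hoi, P. Zhao, C. Miao, and Z.-Y. Liu, "Online multi-modal distance metric learning with application to image retrieval," *IEEE Trans. Knowl. Data Eng.*, vol. 28, 2016.

[2] S. Shalev-Shwartz, Y. Singer, and A. Y. Ng, "Online and batch learning of pseudo-metrics," in *ICML*, 2004.

[3] G. Chechik, V. Sharma, U. Shalit, and S. Bengio, "Large scale online learning of image similarity through ranking," *J. Mach. Learn. Res.*, vol. 11, 2010.

[4] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, "Online passive-aggressive algorithms," *J. Mach. Learn. Res.*, vol. 7, 2006.

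[5] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[6] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[7] E. Amaldi and R. Hauser, "Boundedness theorems for the relaxation method," *Math. Oper. Res.*, vol. 30, 2005.

[8] R. Meshulam, "On products of projections," *Discrete Math.*, vol. 154, 1996.

[9] H. H. Bauschke and T. T. Tung, "On a result by Meshulam," arXiv:2506.22553, 2025.

[10] D. Reem and Y. Censor, "On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging," arXiv:2607.25797, 2026.

[11] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics," arXiv:2609.18342, 2026.

[12] A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling, "On herding and the perceptron cycling theorem," in *NIPS*, 2010.

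[13] H. H. Bauschke and J. M. Borwein, "Dykstra's alternating projection algorithm for two sets," *J. Approx. Theory*, vol. 79, 1994.

[14] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, 1981.

[15] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

[16] D. Drusvyatskiy, G. Li, and H. Wolkowicz, "A note on alternating projections for ill-posed semidefinite feasibility problems," *Math. Program.*, vol. 162, 2017.

[17] G. Pataki and A. Touzov, "How do exponential size solutions arise in semidefinite programming?" *SIAM J. Optim.*, vol. 34, 2024.

[18] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Math. Program.*, vol. 77, 1997.

[19] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, vol. 4, 2011.

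[20] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[21] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.
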